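\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Approximation schemes for maximising the total weight of on-time jobs subject to an interval conflict graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation schemes for scheduling with an interval conflict graph}
\institute{}
\maketitle

\begin{abstract}
The paper studies non-preemptive scheduling on $m$ identical machines where jobs that are adjacent in a given interval graph must not run simultaneously.
The total weight of on-time jobs is to be maximised.
Three approximation schemes are presented.
The first allows arbitrary processing times, individual deadlines and any number of machines.
For every fixed $\eps>0$, it runs in randomised polynomial time and attains, in expectation, $1-\eps$ times the optimal weight, provided that each deadline may be exceeded by a factor of $1+\eps$.
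This covers the storage allocation problem with resource augmentation, for which such a guarantee was known only in quasi-polynomial time.
The other two schemes concern a common deadline and do not exceed it.
One is a randomised polynomial-time approximation scheme for unit execution time jobs and any number of machines.
The other is a deterministic polynomial-time approximation scheme for arbitrary processing times and every fixed $m$.
\end{abstract}

\section{Introduction}

A set $N=\{1,\dots,n\}$ of jobs is to be processed without preemptions on $m$ identical parallel machines, each of which handles one job at a time. Job $j$ has a positive integer processing time $p_j$, a positive weight $w_j$ and an integer deadline $d_j\ge p_j$. A schedule $\sigma$ gives each job a machine and a starting time $S_j(\sigma)\ge 0$, and hence a completion time $C_j(\sigma)=S_j(\sigma)+p_j$. Two jobs joined by an edge of the conflict graph $G(N,E)$ may not run at the same time. The function to be maximised is the total weight of on-time jobs,
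\[
 F(\sigma)=\sum_{\{j:\;C_j(\sigma)\le d_j\}}w_j ,
\]
and its largest value is denoted by $F^*$.

Zinder, Berli\'nska and Peter \cite{ZBP} studied this problem with a common deadline $D$. For unit execution time (UET) jobs they solved the two-machine case and obtained the performance guarantee $m/2$. For arbitrary processing times they developed integer programs and heuristics. As they point out, with an unrestricted conflict graph the problem inherits the inapproximability of the maximum clique problem.

One of their two applications, however, has much more structure. In a make-to-order system, each order occupies a given interval and brings a given profit. There are $D$ producers, and each can take at most $m$ orders, whose intervals must be disjoint. Choosing the most profitable allocation is exactly the UET problem with an interval conflict graph. This raises the question of how well the problem can be approximated on such graphs.

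Throughout the paper, $G$ is an interval graph: each job $j$ has an interval $I_j=[a_j,b_j]$, and two jobs conflict if and only if their intervals intersect. These intervals lie on a line unrelated to the time axis of the schedule, and the word \emph{point} always refers to this line. The following results hold for every fixed $\eps>0$.
\begin{itemize}
\item For arbitrary processing times and deadlines, with $m$ part of the input, a randomised polynomial-time algorithm selects jobs of expected weight at least $(1-\eps)F^*$ and completes each selected job $j$ by time $(1+\eps)d_j$ (Theorem~\ref{thm:main}). Equivalently, it meets the deadlines on machines of speed $1+\eps$.
\item For UET jobs and a common deadline, with $m$ and $D$ part of the input, the same expected weight is attained without exceeding the deadline (Theorem~\ref{thm:uet}). So the make-to-order problem has a randomised polynomial-time approximation scheme (PTAS).
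\item For arbitrary processing times, a common deadline and every fixed $m$, there is a deterministic PTAS that does not exceed the deadline (Theorem~\ref{thm:fixed}).
\end{itemize}

Two obstacles have to be overcome. First, at most $m$ jobs may run at \emph{every} moment, which is much stronger than a bound on the total processing time. This is handled by recombining the sets of concurrent jobs until they have only a constant number of shapes. Second, a dynamic program that sweeps the line cannot remember all the small jobs whose intervals contain the current point. The program below remembers only a random sample of some of these jobs and a few totals for the others. A rule on which jobs may be sampled keeps it from exploiting what it has forgotten.

\section{Related work}

Makespan minimisation for UET jobs with a conflict graph is known as mutual exclusion scheduling \cite{BC}. Bodlaender and Jansen \cite{BJ} proved it NP-hard on interval graphs for every fixed $m\ge4$, and Gardi \cite{Gardi} identified polynomially solvable cases. It follows that maximising $F$ is strongly NP-hard already for interval graphs, UET jobs, equal weights and four machines, so the problems in Theorems~\ref{thm:uet} and~\ref{thm:fixed} have no fully polynomial scheme for $m\ge 4$ unless $\mathrm{P}=\mathrm{NP}$. For general conflict graphs and processing times, approximation of the makespan is studied in \cite{EHKR}, and exact methods for several objectives in \cite{HTN}.

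Without the limit of $m$ orders per producer, the make-to-order problem is solvable in polynomial time \cite{AS}. With this limit, filling the producers one at a time by dynamic programming attains $(1-1/e)F^*$, by the analysis of the greedy algorithm in \cite{NWF}. No approximation scheme appears to have been known.

Let $m=n$, and let $d_j$ be the minimum over $I_j$ of a given capacity function. The problem then becomes the storage allocation problem, in which rectangles with fixed horizontal positions are selected and packed under a capacity profile. M\"omke and Wiese obtained the ratio $2+\eps$ for it \cite{MW15}, and later $1.969$ for uniform capacities \cite{MW20}. For slightly increased capacities they obtained $3/2+\eps$ in polynomial time and $1+\eps$ in quasi-polynomial time \cite{MW20}. Theorem~\ref{thm:main} achieves the last guarantee in randomised polynomial time, and it does so also under a limit on the number of machines.

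If the jobs only have to respect the capacities, without being given contiguous positions, the result is unsplittable flow on a path. That problem has a PTAS with resource augmentation \cite{GMWZ} and without it \cite{GMW}.

Several ideas used below come from these and other papers. Replacing a dynamic program by a one-player game, in which chosen items are randomly forgotten or enlarged, is due to Grandoni, M\"omke and Wiese \cite{GMW}. The game in Section~\ref{sec:game} has its own rules and is analysed from scratch. Packing small jobs into boxes follows \cite{BKKRT,MW20}, and the treatment of the jobs containing a common point in Lemma~\ref{lem:complete} is modelled on \cite{BKKRT}. Lemma~\ref{lem:chains} is a form of linear grouping \cite{FL}. The shifting arguments that separate the scales of deadlines and processing times are standard.

The following three results are used without proof.
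\begin{description}
\item[(A)] \cite{BKKRT} Suppose that all processing times are at most $p$ and that, for each point, the jobs whose intervals contain it have total processing time at most $\Lambda$. Then a schedule of length $\Lambda+O(\Lambda^{6/7}p^{1/7})$ on an unlimited number of machines can be found in polynomial time.
\item[(B)] \cite{Graham} Under precedence constraints, list scheduling on $k$ machines gives a schedule whose length is at most the length of a longest path plus $\frac1k\sum_jp_j$.
\item[(C)] \cite{ST} A fractional assignment of jobs to bins can be turned in polynomial time into an integral assignment of no smaller weight that uses only job--bin pairs of the fractional one. The total processing time in a bin grows by at most the largest processing time of a job fractionally assigned to it.
\end{description}

\section{Scheduling jobs with arbitrary processing times}

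\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a randomised polynomial-time algorithm which, for any instance with an interval conflict graph, constructs a schedule $\sigma$ on $m$ machines such that the jobs with $C_j(\sigma)\le(1+\eps)d_j$ have expected total weight at least $(1-\eps)F^*$.
\end{theorem}

In all proofs, $1/\eps$ is an integer not less than $20$. It suffices to obtain the guarantees with $O(\eps)$ in place of $\eps$, where $O(\cdot)$ hides absolute constants. Assume that $m\le n$, that the endpoints of the intervals are the distinct integers $1,\dots,2n$, and that $a_1<\dots<a_n$. Schedules will list only the selected jobs, since the others can be appended at the end. Fractional starting times are harmless, because rounding all of them down preserves feasibility.

Job $j$ \emph{contains} the point $x$ if $x\in I_j$. The \emph{volume} of a set of jobs is its total processing time, and its \emph{load} at $x$ is the volume of its jobs containing $x$. For a nonnegative vector $z$, the volume is $\sum_jp_jz_j$ and the load at $x$ is $\sum_{\{j:\,x\in I_j\}}p_jz_j$. A \emph{chain} is a set of jobs with pairwise disjoint intervals. Starting times are feasible if and only if, at every moment, the running jobs form a chain of at most $m$ jobs, since machines can then be assigned greedily.

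\subsection{Recombining chains}

A \emph{mixture} is a finite list of chains, each with a duration. Its \emph{length} is the sum of the durations, and a job \emph{receives} the total duration of the chains to which it belongs. For a positive integer $\kappa$, define the integers
\begin{equation}\label{eq:Q}
 Q=\frac1\eps\left(\frac\kappa\eps+1\right)^{\kappa},\qquad Q'=(1+3\eps)Q .
\end{equation}

\begin{lemma}\label{lem:chains}
Let $k\le\kappa$ and $\mu$ be positive integers, and consider a mixture of length at most $h$ whose chains have at most $k\mu$ jobs each. There are $Q'$ mixtures, each of length at most $h/Q$, which together give every job the same time as the original one and have the following property. For each of these mixtures, the line can be cut into at most $k$ segments so that the interval of each of its jobs lies within one segment, and each of its chains has at most $\mu$ jobs in each segment.
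\end{lemma}
\begin{proof}
Equip each chain with separators $x_1\le\dots\le x_{k-1}$ from $\{\frac12,\frac32,\dots,2n+\frac12\}$ that lie in none of its intervals and split it into $k$ parts of at most $\mu$ jobs each. A chain may be replaced at any time by copies that share its duration. Let $r=\kappa/\eps$, and perform the following operation for $i=1,\dots,k-1$.

Sort the chains by $x_i$ and divide them into $r$ consecutive classes of equal length. Cut every chain at its separator $x_i$ into a left piece and a right piece, which keep their other separators. For $u=1,\dots,r-1$, join the left pieces of class $u$ to the right pieces of class $u+1$. The results are chains, and the largest value of $x_i$ in class $u$ serves as the $i$-th separator for all of them. The right pieces of class $1$ become chains with $x_1=\dots=x_i=\frac12$. The left pieces of class $r$ become chains with $x_i=\dots=x_{k-1}=2n+\frac12$.

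The operation preserves the time received by each job and the bound $\mu$ on the size of the parts. It multiplies the length by $1+1/r$. From this operation on, $x_i$ takes one of at most $r+1$ values, counting $\frac12$ and $2n+\frac12$. So the final length is at most $e^{\eps}h\le(1+2\eps)h$, and at most $(r+1)^\kappa=\eps Q$ sequences of separators occur. Divide the chains with the same sequence into mixtures of length $h/Q$ and at most one shorter mixture. This gives at most $(1+2\eps)Q+\eps Q=Q'$ mixtures.
\qed
\end{proof}

\subsection{Frames and fillings}

First, the range of the deadlines is bounded. Call $\lfloor\log_{1/\eps}d_j\rfloor$ the level of job $j$. For some residue modulo $1/\eps$, deleting the levels with this residue decreases the optimum by at most $\eps F^*$, and the algorithm tries all residues. The deleted levels split the remaining jobs into sets. Deadlines in the same set differ by a factor of at most $R=\eps^{-1/\eps}$, and deadlines in different sets by a factor of at least $1/\eps$.

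Suppose that each set is scheduled separately with completion times at most $(1+O(\eps))d_j$. Concatenating these schedules in increasing order of deadlines delays job $j$ by a geometric sum, which is $O(\eps)d_j$. It can therefore be assumed that $d\le d_j\le Rd$ for all $j$, where $d$ is the smallest deadline.

Next, the jobs are divided by size. For a number $0<\delta\le1$, put
\[
 \kappa=\eps^{-5},\qquad \mu=\lceil m/\kappa\rceil,\qquad h=\eps\delta d ,
\]
and let $Q$ and $Q'$ be given by (\ref{eq:Q}). The time intervals $[(i-1)h,ih)$, $1\le i\le\lceil 2R/(\eps\delta)\rceil$, are called \emph{periods}. A period is \emph{eligible} for job $j$ if it begins before $(1+2\eps)d_j$. Each period owns $Q'$ \emph{slots}, which will later become consecutive parts of it. Let $q$ be the total number of slots, and put
\begin{equation}\label{eq:par}
 \theta=\frac{\eps^4}{10q},\qquad \tau=\frac{\eps\theta}{4},\qquad \rho=\eps^2\tau .
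\end{equation}
These numbers depend only on $\eps$ and $\delta$, and $\rho\le\eps^7$.

A job is \emph{large} if $p_j>\delta d$, and \emph{small} if $p_j\le\rho h/Q$. The second threshold has the form $f(\delta)d$, where $f(\delta)<\delta$ depends only on $\eps$ and $\delta$. Hence, if $\delta$ is a suitable one of the first $1/\eps$ terms of $1,f(1),f(f(1)),\dots$, the jobs that are neither large nor small contribute at most $\eps F^*$ to an optimal schedule. The algorithm tries all these terms and deletes such jobs.

For the rest of this section, the unit of time is chosen so that $h/Q=1$. The processing times of the small jobs are rounded up to multiples of $\rho/n$. They remain at most $\rho$, and $F^*$ still denotes the optimum before the rounding.

A \emph{frame} selects some large jobs and gives each selected job $j$ a run of $\lceil p_j/h\rceil$ consecutive eligible periods. It also gives each slot a family of \emph{boxes}, which are intervals with endpoints in $\{1,\dots,2n\}$, and partitions this family into \emph{groups}. For every slot, the following must hold, where $L$ is the number of large jobs that use its period.
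\begin{description}
\item[(F1)] The boxes of the slot and the intervals of these $L$ jobs are pairwise disjoint.
\item[(F2)] $L\le m$, and the slot has at most $\lceil(m-L)/\mu\rceil$ groups.
\end{description}
In particular, a slot has at most $\kappa$ groups. Deleting boxes or large jobs from a frame, or shrinking boxes, leaves a frame.

A small job $j$ \emph{fits} a box $B$ if $I_j\subseteq B$ and the period of $B$ is eligible for $j$. An \emph{$\alpha$-filling} of a frame consists of numbers $z_{jB}\ge0$, one for each small job $j$ and each box $B$ that it fits, such that
\begin{itemize}
\item $\sum_Bz_{jB}\le1$ for each small job $j$;
\item for each box $B$, the vector $(z_{jB})_j$ has load at most $\alpha$ at every point;
\item for each group, the vectors of its boxes have total volume at most $\alpha\mu$.
\end{itemize}
The \emph{value} of the filling is $\sum_{j,B}w_jz_{jB}$ plus the weight of the large jobs of the frame. For a given frame, an $\alpha$-filling of maximum value is found by linear programming.

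\begin{lemma}\label{lem:round}
For $1\le\alpha\le2$, an $\alpha$-filling of value $v$ can be turned in randomised polynomial time into an integral $(\alpha+\eps)$-filling of expected value at least $(1-\eps)v$.
\end{lemma}
\begin{proof}
Independently for each job $j$, put it into at most one box, choosing $B$ with probability $z_{jB}$. Then withdraw simultaneously every job $j$ for which the other jobs in its box have load greater than $\alpha+\eps/2$ at $a_j$, or the other jobs in its group have volume greater than $(\alpha+\eps/2)\mu$. These two sums have means at most $\alpha$ and $\alpha\mu$, and variances at most $2\rho$ and $2\rho\mu$. By Chebyshev's inequality, a job that has been put into a box is withdrawn with probability at most $16\rho/\eps^2\le\eps$. The load of a set of jobs is largest at the left endpoint of one of them, and $\rho\le\eps/2$. So the remaining jobs form an $(\alpha+\eps)$-filling.
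\qed
\end{proof}

\begin{lemma}\label{lem:structure}
Some frame has an integral $(1+2\eps)$-filling of value at least $(1-2\eps)F^*$.
\end{lemma}
\begin{proof}
Use at first the unrounded processing times. The large and small on-time jobs of an optimal schedule weigh at least $(1-\eps)F^*$. Multiply their starting and completion times by $1+2\eps$, which gives each of them an enlarged window. The jobs whose windows contain a given moment form a chain of at most $m$ jobs, and every period that meets the window of $j$ is eligible for $j$. The window of a large job has length at least $p_j+2h$, so it contains $\lceil p_j/h\rceil$ consecutive periods. Give these periods to the job. Process each small job during the first $p_j$ units of its window.

Consider a period used by $L$ large jobs. If $L=m$, no small job is processed in it. Otherwise, the processing of small jobs in it is a mixture of length at most $h$ whose chains have at most $m-L$ jobs. None of these jobs conflicts with the $L$ large jobs. Apply Lemma~\ref{lem:chains} with $k=\lceil(m-L)/\mu\rceil$, and give one of the resulting mixtures to each slot of the period.

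The boxes of a slot are the connected components of the union of the intervals in its mixture. Each box lies within one segment, and the boxes within the same segment form a group. This defines a frame. For $I_j\subseteq B$, let $p_jz_{jB}$ be the time that $j$ receives in the slot of $B$. Each mixture has length at most $1$, so $z$ is a $1$-filling of value at least $(1-\eps)F^*$.

Rounding the processing times adds at most $\rho$ to each load and each volume. So $z$ becomes a $(1+\eps)$-filling, and Lemma~\ref{lem:round} completes the proof.
\qed
\end{proof}

\subsection{Constructing a schedule from a filling}

\begin{lemma}\label{lem:pack}
Given a frame and an integral $(1+13\eps)$-filling of value $v$, a randomised polynomial-time algorithm schedules jobs of expected weight at least $(1-O(\eps))v$ on $m$ machines and completes each of these jobs $j$ by time $(1+O(\eps))d_j$.
\end{lemma}
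\begin{proof}
Consider a slot whose period is used by $L$ large jobs. By (F1), its small jobs do not conflict with these large jobs, and jobs from different groups do not conflict with each other. If $\mu=1$, process each group on a machine of its own. By (F2), this takes at most $m-L$ machines, and the length is at most $1+13\eps$.

Suppose that $\mu\ge2$, so that $\mu\le2\eps^5m$. The jobs of a group have load at most $1+13\eps$, and $\rho\le\eps^7$. By (A), they can be scheduled within time $1+O(\eps)$ on an unlimited number of machines. Order each conflicting pair as in this schedule, and apply (B) with $\mu/\eps$ machines. The volume of the group is at most $2\mu$, so the length grows by at most $2\eps$.

Let $T=1+O(\eps)$ be a multiple of $\rho/n$ that is at least $1+13\eps$ and at least the length of each of these schedules. Wrap the schedules of all groups of the slot around one circle of circumference $T$, so that each job becomes a half-open arc. Rotate each group by an independent, uniformly random multiple of $\eps\rho/n$.

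Divide the arc of each job $j$ into $1/\eps$ equal parts. For a part $U$, let $Y_U$ be the number of jobs $g$ of the slot such that $p_g\ge p_j$ and the arc of $g$ meets $U$. Delete simultaneously all jobs that have a part $U$ with
\[
 Y_U>m-L+3\eps m .
\]
Afterwards, each position on the circle is covered by at most $m-L+3\eps m$ jobs, as is seen by considering the shortest of them.

To bound the probability that $j$ is deleted, fix the rotation of its group. Each machine of each group contributes at most two jobs to $Y_U$. So each group contributes at most $2\mu/\eps\le4\eps^4m\le\eps m$. The contributions of the other groups are independent, and each has mean at most
\[
 \sum_g\frac{p_g+\eps p_j}{T}\le(1+\eps)\mu ,
\]
where the sum is over the jobs of that group with $p_g\ge p_j$. There are fewer than $(m-L)/\mu$ other groups. Their total contribution therefore has mean at most $m-L+\eps m$ and variance at most $4\eps^4m\cdot2m$. By Chebyshev's inequality, $U$ causes the deletion of $j$ with probability at most $8\eps^2$. Hence $j$ is deleted with probability at most $8\eps$.

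Start each remaining job at the position in $[0,T)$ where its arc begins. Jobs that now run simultaneously cover a common position on the circle. So this is a schedule without conflicts, of length at most $T+\rho$.

In both cases, every slot can be given the same length $T'=1+O(\eps)$, where $T'\ge1$. Process the slots one after another, period by period. Each period now lasts $Q'T'$, which is between $h$ and $(1+O(\eps))h$. Start each large job at the beginning of its first period, so that it ends within its run. Only eligible periods are used and $h\le\eps d$, so job $j$ ends by $(1+O(\eps))d_j$. At most $(1+3\eps)m$ jobs run at any moment. Assign the jobs to at most $(1+3\eps)m$ machines, and keep the $m$ machines with the largest total weights.
\qed
\end{proof}

\subsection{A game for choosing the frame}\label{sec:game}

It remains to find a good frame. Frames cannot be enumerated, because their numbers of large jobs and boxes are not bounded by a constant. The frame will instead be built by one player in a game of $n$ steps.

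In the game, each box has a capacity and a \emph{ledger}, which estimates its load at the current point. A ledger is initially empty and has two kinds of entries. An \emph{account} has a position and an amount. A \emph{token} has a position and a counter. Positions belong to $\{1,\dots,2n\}$. The \emph{balance} of a ledger is the sum of the amounts of its accounts plus $\theta$ times the number of its tokens. A ledger may never hold more than
\[
 M=\left(\frac2\theta+\frac2\tau\right)\left(\frac{2}{\eps\tau}+1\right)
\]
accounts. Step $j$ of the game proceeds as follows.
\begin{enumerate}
\item The boxes that end before $a_j$ are closed, and all entries with positions less than $a_j$ are erased.
\item The player may open one box $B$ with left endpoint $a_j$, choosing its right endpoint, slot, group and capacity $c_B$. Capacities are positive multiples of $\rho/n$, and their sum over a group may not exceed $(1+2\eps)\mu$.
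\item The player either rejects job $j$, or accepts it and gains $w_j$. An accepted large job is given its periods. An accepted small job is put into an open box $B$ that it fits. This is allowed only if the current balance of $B$ is at most $1+7\eps$ and the volume of all jobs put into $B$ stays at most $c_B$.
\item An accepted small job is recorded in the ledger of its box in one of two ways, chosen by the player.
\begin{itemize}
\item \emph{In an account.} The amount of a new or existing account with position at least $b_j$ grows by $p_j$.
\item \emph{By lot.} The counter of every token with position less than $b_j$ grows by $p_j$. This is allowed only if no counter then exceeds $\eps$. Next, a coin is tossed, and with probability $p_j/\theta$ job $j$ yields a token with position $b_j$ and counter $0$.
\end{itemize}
\end{enumerate}
At all times, the accepted large jobs and the boxes opened so far must form a frame. By the rules, a balance never exceeds $1+8\eps\le2$, so a ledger never holds more than $2/\theta$ tokens.

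The counters are needed because the player sees the coins. A player who chooses elements adaptively can make a small random sample consist of the smallest ones \cite{BY}. Without the counters, the tokens could in this way be made to expire before the jobs that they represent.

The legal moves and their effects are determined by the following data:
\begin{itemize}
\item for each period, the number of its large jobs and their largest right endpoint;
\item for each slot, the total capacity of each of its groups;
\item for the open box of each slot, if there is one, its right endpoint, unused capacity and ledger.
\end{itemize}
This is a constant number of quantities. Each of them is an integer not exceeding $2n$ or a multiple of $\rho/n$ not exceeding $2n$. So the game is a Markov decision process with polynomially many states and moves. Backward induction finds in polynomial time a deterministic strategy whose expected gain $\Gamma$ is the largest among all strategies, including those that use the whole history.

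\subsection{Analysis of the game}

Fix a deterministic strategy and a box $B$ that it opens. Probabilities concerning $B$ are conditional on the play up to its opening. Let $\xi_g=1$ if job $g$ yields a token, and $\xi_g=0$ otherwise. For a point $x$ and $0\le i\le n$, define
\[
 X_i(x)=\sum_g\,(p_g-\theta\xi_g),
\]
where the sum is over the jobs $g\le i$ that contain $x$ and are recorded by lot in $B$. Put $\beta=2\theta/\eps^2=\eps^2/(5q)$.

\begin{lemma}\label{lem:mart}
For each point $x$, the sequence $X_i(x)$ is a martingale. For each $i$, given the first $i$ steps,
\[
 \Ex\big[(X_n(x)-X_i(x))^2\big]\le2\theta,\qquad
 \Pr\Big[\max_{i'\ge i}|X_{i'}(x)-X_i(x)|>\eps\Big]\le\beta .
\]
\end{lemma}
\begin{proof}
The player decides how to record $g$ before the coin is tossed. So the term of $g$ has conditional mean $0$, and its conditional variance is at most $\theta^2$ times the conditional mean of $\xi_g$. The jobs of $B$ containing $x$ yield at most $2/\theta$ tokens, because all these tokens are still in the ledger when the last of them appears. This gives the first inequality. The second follows by Doob's maximal inequality.
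\qed
\end{proof}

\begin{lemma}\label{lem:complete}
$\Gamma\ge(1-3\eps)F^*$.
\end{lemma}
\begin{proof}
Take the frame and the filling from Lemma~\ref{lem:structure}. Delete the empty boxes, and shrink every other box to the smallest interval containing the intervals of its jobs. The player accepts the large jobs as in this frame. Each box is opened at the step of its first job, with capacity equal to the volume of its jobs. All jobs outside the frame and the filling are rejected.

Consider a box and the set $A$ of its jobs, whose load is at most $1+2\eps$. The player puts each job of $A$ into this box unless the balance exceeds $1+7\eps$, in which case the job is rejected. The way of recording is chosen as follows.

Initially, all jobs of $A$ are \emph{free}. When a job $g$ yields a token, the free jobs $j>g$ containing $b_g$ cease to be free and form the \emph{batch} of this token. Sort the batch by decreasing right endpoints. Its \emph{head} is its shortest initial part of volume at least $\tau$, or the whole batch if there is no such part. The rest is cut into consecutive \emph{packets}, each ending as soon as its volume reaches $\eps\tau$ or the batch is exhausted. Since $\rho\le\eps\tau$, a head has volume at most $2\tau$ and a packet has volume at most $2\eps\tau$. The position of a packet is its largest right endpoint. The accepted jobs of a packet are recorded in one account with this position. Free jobs and jobs in heads are recorded by lot.

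\emph{The counters stay within their limit.} Suppose that recording $j$ increases the counter of the token of $g$. Then $j>g$ and $j$ contains $b_g$, so $j$ was not free after step $g$. Hence $j$ belongs to the head of the batch of some job $g'\le g$. Since $b_{g'}\ge a_j>a_g$, the token of $g'$ was in the ledger at the end of step $g$. There are at most $2/\theta$ such tokens, so the counter never exceeds $2\tau\cdot2/\theta=\eps$.

\emph{The number of accounts stays within its limit.} Consider step $j$. Call a batch \emph{old} if its token has been erased but it has a packet with position at least $a_j$. The head of an old batch has volume at least $\tau$. Each job of this head contains the position of the erased token and ends after $a_j$, so it contains $a_j$. The heads are disjoint subsets of $A$, so there are at most $2/\tau$ old batches. Every account in use at step $j$ belongs to an old batch or to the batch of a token in the ledger. The jobs of a batch share a point, so a batch has volume at most $2$ and at most $2/(\eps\tau)+1$ packets. Thus at most $M$ accounts are needed.

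\emph{Rejections are rare.} At step $j$, the accounts include the previously recorded packet jobs that contain $a_j$. They may also include jobs $g$ with $b_g<a_j$. The packet of such a job has right endpoints on both sides of $a_j$. Each batch has at most one such packet, and a batch that has one is old. So these extra jobs have volume at most $2\eps\tau\cdot2/\tau=4\eps$. The tokens in the ledger are exactly those yielded by earlier jobs containing $a_j$. The balance is therefore at most
\[
 (1+2\eps)+4\eps-X_{j-1}(a_j).
\]
A job $j\in A$ is rejected only if $X_{j-1}(a_j)<-\eps$. By Lemma~\ref{lem:mart}, this has probability at most $\beta\le\eps$. Hence the expected gain is at least $(1-\eps)(1-2\eps)F^*$.
\qed
\end{proof}

The jobs accepted by an optimal strategy may overload their boxes. The next lemma shows that the frame it builds is nevertheless good.

\begin{lemma}\label{lem:sound}
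For the frame built by the optimal strategy, the maximum value of a $(1+12\eps)$-filling has expectation at least $\Gamma/(1+\eps)$.
\end{lemma}
\begin{proof}
Consider a box $B$. Call a job $g$ of $B$ \emph{bad} if it is recorded by lot and $\max_iX_i(b_g)>3\eps$. The other jobs of $B$ are \emph{good}.

\emph{The good jobs have load at most $1+11\eps$.} Fix a point $x$ contained in a job of $B$. Let $j$ be the last such job, and consider the ledger at the end of step $j$. Its accounts include all jobs that contain $x$ and were recorded in an account. Among the good jobs that contain $x$ and were recorded by lot, if there are any, let $g$ have the smallest right endpoint. All these jobs contain $b_g$. So their volume is at most $X_j(b_g)$ plus $\theta$ times the number of tokens yielded up to step $j$ by jobs containing $b_g$. These tokens are in the ledger, because $b_g\ge x\ge a_j$. Since $g$ is good, the load at $x$ is at most the balance plus $3\eps$.

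\emph{The bad jobs have small expected load.} Let $u_g$ be the probability that $g$ is a bad job of $B$. Lemma~\ref{lem:mart}, applied to the point $b_g$, gives
\begin{equation}\label{eq:u}
 u_g\le\beta .
\end{equation}
Fix a point $x\in B$, and let $s$ be the last step with $a_s\le x$. The counters guarantee that
\begin{equation}\label{eq:key}
 X_i(y)\le\max_{i'\ge0}X_{i'}(x)+\eps\qquad\text{for all }y\ge x\text{ and }i\le s .
\end{equation}
To see this, note that every job $i\le s$ containing $y$ also contains $x$. Let $t$ be the first job of $B$ that contains $x$, does not contain $y$, and yields a token. Before step $t$, or throughout if there is no such job, the jobs containing $x$ but not $y$ contribute positive terms to $X_i(x)$. So $X_i(y)\le X_i(x)$ for these $i\le s$. Job $t$ does not contribute to $X_i(y)$. Every later job $i\le s$ that contributes satisfies $a_i\le x\le b_t<y\le b_i$, and therefore increases the counter of the token of $t$. These jobs have volume at most $\eps$, which proves (\ref{eq:key}).

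Let $Z$ be the volume of the jobs that contain $x$ and are recorded by lot in $B$. Then $Z\le2+X_n(x)$, and hence $\Ex[Z]\le2$. Let $\mathcal{E}$ be the event that $\max_iX_i(x)>\eps$. By Lemma~\ref{lem:mart} and the Cauchy--Schwarz inequality,
\[
 \Ex[Z\,\mathbf{1}_{\mathcal{E}}]\le2\beta+\sqrt{2\theta\beta}\le3\beta .
\]
If $\mathcal{E}$ does not occur, then by (\ref{eq:key}) a job $g$ containing $x$ can be bad only if $X_i(b_g)-X_s(b_g)>\eps$ for some $i>s$. Given the first $s$ steps, this increase has probability at most $\beta$, and these steps determine whether $g$ is recorded by lot in $B$. Consequently,
\begin{equation}\label{eq:thin}
 \sum_{\{g:\;x\in I_g\}}p_gu_g\le3\beta+\beta\,\Ex[Z]\le5\beta .
\end{equation}

\emph{Replacing the bad jobs.} The bad jobs may carry much weight, so they are replaced by a multiple of the vector $u$. Let $V\le c_B$ be their volume, and let $\bar V=\Ex[V]=\sum_gp_gu_g$. Put
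\[
 \lambda=\left\{\begin{array}{ll}
 1 & \mbox{ if }\bar V\le\eps c_B,\\
 V/\bar V & \mbox{ otherwise.}
 \end{array}\right.
\]
Then $\Ex[\lambda]=1$ and $\lambda\le1/\eps$. Let $z_{gB}=1+\lambda u_g$ if $g$ is a good job of $B$, and $z_{gB}=\lambda u_g$ otherwise. Only jobs that fit $B$ get positive values.

In both cases of the definition of $\lambda$, the volume of this vector is at most $(1+\eps)c_B$. By (\ref{eq:thin}), its load is at most $1+11\eps+5\beta/\eps\le1+12\eps$. The vector $u$ is determined when $B$ is opened. So the expectation of $\sum_gw_gz_{gB}$ equals the expected weight of the jobs put into $B$.

Do this for every box. Summing over the steps at which boxes may be opened shows that $\sum_{g,B}w_gz_{gB}$, plus the weight of the accepted large jobs, has expectation $\Gamma$. Each group has volume at most $(1+\eps)(1+2\eps)\mu$. A job is put into at most one box and fits at most one box of each slot, so (\ref{eq:u}) gives
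\[
 \sum_Bz_{gB}\le1+q\beta/\eps\le1+\eps .
\]
Thus $z/(1+\eps)$ is a $(1+12\eps)$-filling with the required expected value.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Compute the optimal strategy, play the game once, and keep only the resulting frame. Find a $(1+12\eps)$-filling of this frame of maximum value. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, its expected value is at least $(1-4\eps)F^*$. Make it integral by Lemma~\ref{lem:round}, and turn it into a schedule by Lemma~\ref{lem:pack}. Among the choices of $\delta$ and of the deleted levels, keep the heaviest result. For fixed $\eps$, every step takes polynomial time.
\qed
\end{proof}

\section{Scheduling UET jobs}

From now on, all jobs have the same deadline $D$. If the jobs are short compared with $D$, the extension of the deadline can be removed at little cost.

\begin{lemma}\label{lem:cut}
A schedule of length at most $(1+\gamma)\ell$, in which all processing times are at most $p$, can be turned in polynomial time into a schedule of length at most $\ell$ that retains at least the fraction $1-\gamma-p/\ell$ of the weight.
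\end{lemma}
\begin{proof}
Assume that $p\le\ell$, since otherwise there is nothing to prove. Wrap the schedule around a circle of circumference $(1+\gamma)\ell$. The jobs lying within any arc of length $\ell$ form a feasible schedule. A uniformly random arc contains a given job with probability at least $(1-p/\ell)/(1+\gamma)\ge1-\gamma-p/\ell$. A best arc can be assumed to begin at the starting time of a job, so at most $n$ arcs have to be tried.
\qed
\end{proof}

\begin{theorem}\label{thm:uet}
Consider interval conflict graphs and a common deadline $D$, with $m$ and $D$ part of the input. For every fixed $\eps>0$, a randomised polynomial-time algorithm constructs a schedule $\sigma$ with
\[
 \Ex[F(\sigma)]\ge\Big(1-\eps-\frac{\max_jp_j}{D}\Big)F^* .
\]
If the processing times are bounded by a constant, in particular for UET jobs, the guarantee $\Ex[F(\sigma)]\ge(1-\eps)F^*$ can be attained in randomised polynomial time.
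\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:main}, applied with $\eps/2$, and Lemma~\ref{lem:cut}. Suppose that all processing times are at most a constant $p$. If $D\ge p/\eps$, the first statement gives $(1-2\eps)F^*$.

Otherwise, $D$ is bounded by a constant, and the problem can be solved exactly. Consider the jobs in the order $1,\dots,n$, and either reject each job or give it an integer starting time. For each of the $D$ unit time intervals, remember the number of jobs processed in it and their largest right endpoint. These data determine the feasible starting times of the next job. The resulting dynamic program has $n^{O(D)}$ states.
\qed
\end{proof}

\section{Scheduling on a fixed number of machines}

If $m$ is fixed, the jobs that are too long for Lemma~\ref{lem:cut} are few and can be guessed. The gaps between them may have very different lengths, so each gap is treated on its own scale.

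\begin{theorem}\label{thm:fixed}
For every fixed $m$ and $\eps>0$ there is a deterministic polynomial-time algorithm which, for any instance with an interval conflict graph, arbitrary processing times and a common deadline, constructs a schedule $\sigma$ with $F(\sigma)\ge(1-\eps)F^*$.
\end{theorem}
\begin{proof}
In this proof, $Q$ and $Q'$ are given by (\ref{eq:Q}) with $\kappa=m$, and $\rho=\eps/Q$. Consider the on-time jobs of an optimal schedule with integer starting times. A set $P$ of integer times in $[0,D]$ that includes $0$ and $D$ cuts $[0,D]$ into \emph{windows}. Call a job \emph{regular} for $P$ if it is processed within a single window $W$ and $p_j\le\rho|W|$, where $|W|$ is the length of $W$. At most $m|P|(1+1/\rho)$ jobs are not regular.

Let $P_0=\{0,D\}$. Let $J_i$ be the set of jobs that are not regular for $P_i$, and obtain $P_{i+1}$ by adding their starting and completion times to $P_i$. Then $J_0\subseteq J_1\subseteq\cdots$. For some $i<1/\eps$, the jobs in $J_{i+1}\setminus J_i$ weigh at most $\eps F^*$. Delete them, and consider the windows of $P_{i+1}$. Each job of $J=J_i$ occupies a run of whole windows, and all other remaining jobs are regular. The size of $J$ and the number of windows are bounded in terms of $m$ and $\eps$.

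Let $L_W$ be the number of jobs of $J$ that use window $W$, and let $h_W$ be the largest power of $1+\eps$ not exceeding $|W|$. If $L_W<m$, apply Lemma~\ref{lem:chains} to the regular jobs of $W$, with $\mu=1$ and $k=m-L_W$. For each segment of each resulting mixture, create a \emph{bin} of capacity $(1+\eps)h_W/Q$. This bin admits the jobs $j\notin J$ whose intervals lie within the segment, which conflict with no job of $J$ using $W$, and which satisfy $p_j\le\rho(1+\eps)h_W$. The mixtures assign all regular jobs fractionally to bins that admit them, within the capacities.

The algorithm enumerates the number of windows, the set $J$, the runs of its jobs, the numbers $h_W$ and the segments. The number of possibilities is polynomial in $n$ and $\log D$. For each of them, it checks that the jobs of $J$ using any one window form a chain of at most $m$ jobs. It then solves a linear program to find window lengths $\ell_W\ge h_W$ such that $\sum_W\ell_W\le D$ and the run of each $j\in J$ has total length at least $p_j$. Possibilities that fail either test are dismissed. The one derived from the optimal schedule passes both. Each job of $J$ is started at the beginning of its run.

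Next, the algorithm computes a fractional assignment of jobs to bins of maximum weight, and makes it integral by (C). Each bin of $W$ then has volume at most $(1+\eps)^2h_W/Q$. The bins belonging to one mixture lie in different segments, so they can be processed simultaneously, one on each of $m-L_W$ machines. Doing this for the $Q'$ mixtures in turn takes time $(1+O(\eps))h_W$. Lemma~\ref{lem:cut} shortens this schedule to $h_W\le\ell_W$ and loses an $O(\eps)$ fraction of its weight. Placing the shortened schedules in their windows gives a feasible schedule that ends by $D$. The best schedule found has weight at least $(1-O(\eps))F^*$.
\qed
\end{proof}

\section{Conclusions}

For interval conflict graphs and a common deadline, the total weight of on-time jobs can be approximated arbitrarily well in two cases: by a randomised scheme for UET jobs on any number of machines, and by a deterministic scheme for arbitrary jobs on a fixed number of machines. When neither the processing times nor the number of machines is restricted, a randomised scheme achieves the same accuracy, even with individual deadlines, at the price of extending each deadline by a factor of $1+\eps$.

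Whether this extension can be avoided remains open. For a common deadline, a positive answer would give a PTAS for the storage allocation problem with uniform capacities. It would also be useful to derandomise Theorem~\ref{thm:main} and to reduce the exponents of the running times, which grow far too quickly with $1/\eps$ for practical use.

\begin{thebibliography}{17}

\bibitem{AS}
Arkin, E.M., Silverberg, E.B.: Scheduling jobs with fixed start and end times. Discrete Applied Mathematics \textbf{18}, 1--8 (1987)

\bibitem{BC}
Baker, B.S., Coffman, E.G.: Mutual exclusion scheduling. Theoretical Computer Science \textbf{162}, 225--243 (1996)

\bibitem{BY}
Ben-Eliezer, O., Yogev, E.: The adversarial robustness of sampling. In: Proceedings of PODS (2020)

\bibitem{BJ}
Bodlaender, H.L., Jansen, K.: Restrictions of graph partition problems. Part I. Theoretical Computer Science \textbf{148}, 93--109 (1995)

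\bibitem{BKKRT}
Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM Journal on Computing \textbf{33}, 632--646 (2004)

\bibitem{EHKR}
Even, G., Halld\'orsson, M.M., Kaplan, L., Ron, D.: Scheduling with conflicts: online and offline algorithms. Journal of Scheduling \textbf{12}, 199--224 (2009)

\bibitem{FL}
Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\eps$ in linear time. Combinatorica \textbf{1}, 349--355 (1981)

\bibitem{Gardi}
Gardi, F.: Mutual exclusion scheduling with interval graphs or related classes, Part I. Discrete Applied Mathematics \textbf{157}, 19--35 (2009)

\bibitem{Graham}
Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell System Technical Journal \textbf{45}, 1563--1581 (1966)

\bibitem{GMW}
Grandoni, F., M\"omke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: Proceedings of STOC (2022)

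\bibitem{GMWZ}
Grandoni, F., M\"omke, T., Wiese, A., Zhou, H.: To augment or not to augment: solving unsplittable flow on a path by creating slack. In: Proceedings of SODA (2017)

\bibitem{HTN}
H\`a, M.H., Ta, D.Q., Nguyen, T.T.: Exact algorithms for scheduling problems on parallel identical machines with conflict jobs. arXiv:2102.06043 (2021)

\bibitem{MW15}
M\"omke, T., Wiese, A.: A $(2+\eps)$-approximation algorithm for the storage allocation problem. In: Proceedings of ICALP (2015)

\bibitem{MW20}
M\"omke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. In: Proceedings of ICALP (2020)

\bibitem{NWF}
Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming \textbf{14}, 265--294 (1978)

\bibitem{ST}
Shmoys, D.B., Tardos, \'E.: An approximation algorithm for the generalized assignment problem. Mathematical Programming \textbf{62}, 461--474 (1993)

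\bibitem{ZBP}
Zinder, Y., Berli\'nska, J., Peter, C.: Maximising the total weight of on-time jobs on parallel machines subject to a conflict graph. arXiv:2103.03346 (2021)

\end{thebibliography}
\end{document}
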